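\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf Duality for Inverse Stochastic Control\\ with Strong Controls and Borel Costs}
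\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Nakano's duality between inverse stochastic control and generalized Schr\"odinger problems, for controls adapted to the initial state and the driving Brownian motion.
An example shows that the duality can fail under its original hypotheses.
For Lipschitz dynamics, we prove it without assuming existence of optimal controls, feasibility of the data, or compactness of the cost class.
The class is required to be convex, countably determined, of polynomial growth, and closed in the sense of Fatou's lemma.
In addition we need either equicontinuous costs, or an atomless initial law and a Glivenko--Cantelli class, or enough noise near the initial time; in the first and third cases the baseline cost must also have polynomial growth.
The third case allows Borel costs, total variation constraints, controlled volatility, and Langevin dynamics.
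For linear systems with additive noise, a compact control set, and a deterministic initial state, the noise condition reduces to a Kalman-type range condition, which is also necessary for the duality to hold for all such costs.
\end{abstract}

\section{Introduction}\label{sec:1}

In inverse stochastic control one observes a controlled system and asks which costs would make its behavior optimal
(see, e.g., Kalman \cite{kal}, Ng and Russell \cite{ng-rus}, and Nakano \cite{nak0}).
Nakano \cite{nak1} formulated this question as the minimization of a suboptimality gap, and related it to stochastic optimal transport.
Our purpose is to correct and extend that relation.

The state follows
\begin{equation}\label{eq:sde}
 dX^u_t=b(t,X^u_t,u_t)\,dt+\sigma(t,X^u_t,u_t)\,dB_t,
\end{equation}
where $u$ ranges over the class $\cU$ of \emph{strong} controls, that is, controls adapted to $X_0$ and $B$.
For a pair $c=(f,g)$ of running and terminal costs, write
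\[
 J(u;c)=\ip{c}{P^u}=\E\left[\int_0^Tf(t,X^u_t,u_t)\,dt+g(X^u_T)\right],\qquad J^*(c)=\inf_{u\in\cU}J(u;c).
\]
The data are state--control distributions $\{\mu_t\}_{0\le t\le T}$ with terminal state marginal $\tilde\mu_T$, and their cost is
$\ip{c}{\mu}=\int_0^T\!\int f\,d\mu_t\,dt+\int g\,d\tilde\mu_T$.
Given a baseline cost $c_0=(f_0,g_0)$ and a convex class $\tD$ of perturbations, the inverse problem is
\begin{equation}\label{eq:inv}
 V^*=\inf_{c\in\cD}V(c),\qquad V(c)=\ip{c}{\mu}-J^*(c),\qquad \cD=c_0+\bigcup_{\lambda>0}\lambda\tD.
\end{equation}
The associated generalized Schr\"odinger problem is
\[
 S(\varepsilon)=\inf\{J(u;c_0):u\in\cU,\ \rho(P^u,\mu)\le\varepsilon\},\qquad \rho(\nu,\mu)=\sup_{h\in\tD}\ip{h}{\nu-\mu},
\]
with $\inf\emptyset=\infty$. The main theorem of \cite{nak1}, Theorem 3.2 there, asserts that
\begin{equation}\label{eq:dual}
 V^*=\ip{c_0}{\mu}-\lim_{\varepsilon\searrow0}S(\varepsilon).
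\end{equation}
It assumes that $f_0$ is continuous and bounded below, that $g_0$ is bounded and continuous, and that $\tD$ is a compact, convex, symmetric set of bounded continuous functions.
It also assumes that $S(0)<\infty$ and that $J^*(c)$ is attained for every $c\in\cD$.

The proof in \cite{nak1} applies Sion's theorem \cite{sio}.
This needs one control that does as well as a given mixture of two controls for all costs simultaneously, whereas the control supplied there depends on the cost.
The obstruction is real. By Blumenthal's zero--one law, a strong control started at a point cannot toss a coin at time zero.
Example~\ref{ex:false} exploits this fact: it satisfies all the hypotheses just listed, and \eqref{eq:dual} fails.

Three lines of earlier work are relevant.
The closest is Nakano's sequel \cite[Theorem 3.5]{nak2}, which proves \eqref{eq:dual} for path-dependent problems without assuming optimal controls.
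It does so by passing to the \emph{weak} formulation, where mixtures are admissible, and it keeps feasibility and a compact class of bounded continuous perturbations.
Next, duality is known for stochastic optimal transport with convex costs (Mikami and Thieullen \cite{mik-thi}, Tan and Touzi \cite{tan-tou}) and for expectation constraints (Pfeiffer, Tan and Zhou \cite{ptz}).
For static transport with Borel costs, a formula with a relaxed constraint is due to Beiglb\"ock, L\'eonard and Schachermayer \cite{bls}.
Finally, strong controls are dense among weak ones for weak or Wasserstein convergence (Lacker \cite{lac}, Djete, Possama\"i and Tan \cite{dpt}).
Such convergence controls neither Borel costs nor total variation.

In this paper we keep the strong formulation of \cite{nak1}.
We drop optimal controls, feasibility, symmetry, and uniform boundedness.
Compactness is replaced by countable determination and a Fatou-type closedness property, which hold for the classes of \cite{nak1} and also for the unit ball of the bounded Borel functions.
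The perturbations may grow with the order $p\ge2$ of integrability of the initial state and the controls.
Our main result, Theorem~\ref{thm:main}, establishes \eqref{eq:dual} in each of the following cases.
\begin{enumerate}
\item The costs are equicontinuous in the state, and $c_0$ has growth of order $p$.
\item The law of $X_0$ is atomless and $\tD$ has a Glivenko--Cantelli property. Here $c_0$ needs neither continuity nor an upper bound.
\item There is enough noise near the initial time, and $c_0$ has growth of order $p$. Here no continuity or Glivenko--Cantelli property is needed.
\end{enumerate}
For instance, suppose that $X_0=x_0$, the control set is compact, and $\sigma$ is continuous.
Then the noise condition holds as soon as $\sigma(0,x_0,u)$ has rank $d$ for every $u$, however degenerate the system is elsewhere.
The third case rests on Theorem~\ref{thm:tv}, which approximates mixtures of controls by strong controls in total variation.
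For the linear systems of Corollary~\ref{cor:lin}, the noise condition is necessary as well as sufficient.
That corollary also shows that the theorem of \cite{nak2} becomes false for strong controls.
In the weak formulation, Proposition~\ref{prop:weak} extends that theorem to our classes of Borel costs.

Several ideas in the proofs are borrowed.
Lemma~\ref{lem:minimax} adapts the proof of Choquet's capacitability theorem (see \cite[Section 30]{kec}).
The use of capacitability to separate sets of measures goes back to Mokobodzki (see \cite[Chapter XI]{del-mey} and \cite{tal}).
Extracting randomness from early Brownian increments is standard (see, e.g., \cite{dpt}), and the atomless case follows Dvoretzky, Wald and Wolfowitz \cite{dww}.
For Theorem~\ref{thm:tv} we use coupling by change of measure (Wang \cite{wan}, Guillin and Wang \cite{gui-wan}), Bass's Gramian feedback (see Komornik \cite{kom}), a time splitting in the manner of Lebeau and Robbiano \cite{leb-rob}, and the invertibility of piecewise constant shifts (see Bou\'e and Dupuis \cite{bou-dup}).
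The point of our construction is to make two controlled states meet exactly while the shifted Brownian motion still generates the whole filtration.

Section~\ref{sec:2} proves existence for a regularized inverse problem and identifies its value through mixtures of controls.
Section~\ref{sec:3} approximates these mixtures by strong controls.
Section~\ref{sec:4} contains the duality theorem, its consequences, and the counterexamples.

\section{Existence for the regularized problem}\label{sec:2}

We begin with the setting. Fix $p\ge2$; the choice in \cite{nak1} is $p=2$.
Let $B$ be an $m$-dimensional Brownian motion, and let $X_0$ be an independent $\R^d$-valued random variable with $\E|X_0|^p<\infty$.
Their augmented filtration is $\{\mathcal F_t\}$.
Let $U\subset\R^{d_1}$ be closed with $0\in U$, and let $\cU$ be the set of $U$-valued progressively measurable processes with
$\|u\|_p^p:=\E\int_0^T|u_t|^pdt<\infty$.
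With this norm $\cU$ is a Polish space. Vectors and matrices carry the Euclidean norm. We impose the following:
\begin{enumerate}
\item[(A1)] The functions $\varphi=b,\sigma$ are Borel, and for a constant $C_0$ and a concave modulus of continuity $\varpi$,
\[
 |\varphi(t,x,u)-\varphi(t,x',u')|\le C_0|x-x'|+\varpi(|u-u'|),\qquad |\varphi(t,0,0)|\le C_0.
\]
\end{enumerate}
Concavity gives $\varpi(r)\le\varepsilon+C_\varepsilon r$ for every $\varepsilon>0$.
Hence, on any stochastic basis, \eqref{eq:sde} has a unique solution, and the usual estimates yield
\begin{equation}\label{eq:est}
 \E\sup_{t\le T}|X^u_t|^p\le C(1+\|u\|_p^p),\qquad
 \E\sup_{t\le T}|X^{u_n}_t-X^u_t|^p\to0\quad\text{if }\|u_n-u\|_p\to0.
\end{equation}

Let $\cX$ be the disjoint union of $[0,T]\times\R^d\times U$ and $\R^d$.
A pair $(f,g)$ is a function on $\cX$, and the pairings of Section~\ref{sec:1} define $P^u$ and $\mu$ as measures on $\cX$ of mass $T+1$.
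Put
\[
 w=(1+|x|^p+|u|^p,\ 1+|x|^p),
\]
and let $\mathcal M$ be the set of Borel measures $\nu$ on $\cX$ with $\ip{w}{\nu}<\infty$.
For a signed measure $\nu$ we write $\|\nu\|=\sup_{|h|\le1}\ip{h}{\nu}$.
By \eqref{eq:est}, $P^u\in\mathcal M$ and $u\mapsto P^u$ is weakly continuous.
So $u\mapsto\ip{h}{P^u}$ is Borel whenever $h$ is Borel and either bounded below or dominated by a multiple of $w$.

Our conditions on the class $\cD$ in \eqref{eq:inv} are the following:
\begin{enumerate}
\item[(D1)] The function $c_0:\cX\to(-\infty,\infty]$ is Borel and bounded below, $\ip{c_0}{\mu}<\infty$, and $J^*(c_0)<\infty$.
The class $\tD$ is a convex set of Borel functions containing $0$.
There are $K>0$ and a Borel function $F\le Kw$ with $\ip{F}{\mu}<\infty$ such that $|h|\le F$ for all $h\in\tD$.
There is a countable set $\cD_0\subset\tD$ with $\rho(\nu,\mu)=\sup_{h\in\cD_0}\ip{h}{\nu-\mu}$ for all $\nu\in\mathcal M$.
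\item[(D2)] For every sequence $\{h_n\}\subset\tD$ there is $h\in\tD$ such that
\[
 \ip{h}{P^u-\mu}\ge\liminf_{n\to\infty}\ip{h_n}{P^u-\mu},\qquad u\in\cU.
\]
\end{enumerate}

\begin{ex}\label{ex:classes}
Let $0\le F\le Kw$ be Borel and $\mu$-integrable.

(a) Let $\tD\ni0$ be a convex class of Borel functions dominated by $F$, compact in some metrizable topology in which evaluations are continuous.
By dominated convergence, any countable dense subset serves as $\cD_0$, and (D2) holds.
This covers uniformly bounded classes of continuous functions that are compact for uniform convergence on compact sets.
Indeed, on such a class the topology is that of pointwise convergence on a countable dense set.
Thus the classes of \cite{nak1} are included.
So are the $1$-Lipschitz terminal costs vanishing at $0$, if $\tilde\mu_T$ has a first moment; then $\rho$ is the $1$-Wasserstein distance.

(b) Let $o$ be a Borel map from $\cX$ to a Polish space, describing what is observed, and let
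\[
 \tD=\{F\cdot(\varphi\circ o):\varphi\text{ Borel},\ |\varphi|\le1\}.
\]
Then $\rho(\nu,\mu)=\|o_*(F\nu)-o_*(F\mu)\|$, where $o_*$ denotes the image measure.
For $\cD_0$ take $\varphi=1_\Gamma-1_{\Gamma^c}$ with $\Gamma$ in a countable generating algebra.
To check (D2), let $h_n$ correspond to $\varphi_n$.
By weak compactness in $L^2$ and Mazur's lemma, some convex combinations $\varphi_n'$ of $\{\varphi_k\}_{k\ge n}$ converge $o_*(F\mu)$-a.e.
Let $h_n'$ and $h$ correspond to $\varphi_n'$ and $\limsup_n\varphi_n'$.
Fatou's lemma for $P^u$ and dominated convergence for $\mu$ give
\[
 \ip{h}{P^u-\mu}\ge\limsup_n\ip{h_n'}{P^u-\mu}\ge\liminf_n\ip{h_n}{P^u-\mu}.
\]
\end{ex}

The next lemma takes the place of Sion's theorem.

\begin{lem}\label{lem:minimax}
Let $j,e$ be real Borel functions on a nonempty standard Borel space $\cS$, and let $\Psi$ be a nonempty convex set of Borel functions with $|\psi|\le e$.
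Suppose that for every sequence $\{\psi_n\}\subset\Psi$ some $\psi\in\Psi$ satisfies $\psi\ge\liminf_n\psi_n$. Put
\[
 \alpha(\Gamma)=\sup_{\psi\in\Psi}\inf_{\Gamma}\,(j+\psi),\qquad\Gamma\subset\cS.
\]
Then the supremum defining $\alpha(\cS)$ is attained.
Moreover, for every real $a>\alpha(\cS)$ and every sequence $\{\psi_k\}\subset\Psi$, there is a probability measure $\pi$, carried by a set on which $|j|+e$ is bounded, such that $\int(j+\psi_k)\,d\pi\le a$ for all $k$.
\end{lem}

\begin{proof}
An element of $\Psi$ above the lower limit of a maximizing sequence attains $\alpha(\cS)$. Next we claim that
\begin{equation}\label{eq:up}
 \Gamma_n\nearrow\Gamma\quad\Longrightarrow\quad\alpha(\Gamma_n)\searrow\alpha(\Gamma).
\end{equation}
Indeed, if $\alpha(\Gamma_n)>a'$ for all $n$, pick $\psi_n'\in\Psi$ with $j+\psi_n'\ge a'$ on $\Gamma_n$.
Any $\psi\in\Psi$ above $\liminf_n\psi_n'$ satisfies $j+\psi\ge a'$ on $\Gamma$, whence $\alpha(\Gamma)\ge a'$.

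By \cite[Section 13]{kec}, $\cS$ has a complete separable metric that generates its Borel sets and makes $j$, $e$, and all the $\psi_k$ continuous.
By \eqref{eq:up}, the closed set $\Gamma_0=\{|j|+e\le R\}$ has $\alpha(\Gamma_0)<a$ for large $R$.
Using \eqref{eq:up} repeatedly, we find sets $\Gamma_n$ with $\alpha(\Gamma_n)<a$, each the intersection of $\Gamma_{n-1}$ with a finite union of closed balls of radius $1/n$.

The convex hull of $\{((j+\psi_k)(s))_{k\le n}:s\in\Gamma_n\}$ meets $(-\infty,a)^n$.
Otherwise separation in $\R^n$ would give a convex combination $\psi$ of $\psi_1,\dots,\psi_n$ with $j+\psi\ge a$ on $\Gamma_n$, contrary to $\alpha(\Gamma_n)<a$.
Thus some finitely supported probability measure $\pi_n$ on $\Gamma_n$ satisfies $\int(j+\psi_k)\,d\pi_n<a$ for $k\le n$.
The union of the supports has only finitely many points outside each $\Gamma_n$.
It is therefore totally bounded, and its closure is a compact subset of $\Gamma_0$.
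Any weak limit point $\pi$ of $\{\pi_n\}$ has the required properties.
\end{proof}

Let $\Pi$ be the set of Borel probability measures $\pi$ on $\cU$ with $\int\|u\|_p^p\,\pi(du)<\infty$, and put $P^\pi=\int P^u\,\pi(du)\in\mathcal M$.
The regularized inverse problem is
\[
 V_\lambda=\inf_{h\in\tD}V(c_0+\lambda h),\qquad\lambda>0,
\]
so that $V^*=\inf_{\lambda>0}V_\lambda$.

\begin{prop}\label{prop:mixed}
Suppose that $(A1)$, $(D1)$, and $(D2)$ hold. Then $V_\lambda$ is finite and attained, and
\[
 V_\lambda=\ip{c_0}{\mu}-\inf_{\pi\in\Pi}\big\{\ip{c_0}{P^\pi}+\lambda\rho(P^\pi,\mu)\big\}.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:minimax} on the Borel set $\cS=\{u\in\cU:J(u;c_0)<\infty\}$ with
\[
 j(u)=J(u;c_0),\qquad e(u)=\lambda K\ip{w}{P^u}+\lambda\ip{F}{\mu},\qquad \psi_h(u)=\lambda\ip{h}{P^u-\mu},\quad h\in\tD.
\]
Since $V(c_0+\lambda h)=\ip{c_0}{\mu}-\inf_{\cS}(j+\psi_h)$, the value $V_\lambda=\ip{c_0}{\mu}-\alpha(\cS)$ is attained.
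It is finite because $\inf j\le\alpha(\cS)\le\inf(j+e)$.

If $\pi\in\Pi$ and $\ip{c_0}{P^\pi}<\infty$, then $\pi(\cS)=1$.
Integrating $j+\psi_h$ gives $\alpha(\cS)\le\ip{c_0}{P^\pi}+\lambda\rho(P^\pi,\mu)$.
Conversely, for $a>\alpha(\cS)$, the lemma applied to $\{\psi_h:h\in\cD_0\}$ gives $\pi\in\Pi$ with $\ip{c_0}{P^\pi}+\lambda\rho(P^\pi,\mu)\le a$.
\end{proof}

\section{Approximation by strong controls}\label{sec:3}

In this section we replace the mixture $\pi$ by a single strong control. Our condition on the noise is the following:
\begin{enumerate}
\item[(N)] There exist $t_0\in(0,T]$, an open set $O$ with $\PP(X_0\in O)=1$, and matrices $A\in\R^{d\times d}$, $G\in\R^{d\times k}$ such that
\begin{equation}\label{eq:N}
 b(t,x,u)=Ax+b_0(t,u)+G\beta(t,x,u),\qquad\sigma(t,x,u)=G\gamma(t,x,u)
\end{equation}
on $[0,t_0]\times O\times U$.
Here $b_0,\beta,\gamma$ are defined on all of $[0,T]\times\R^d\times U$ and satisfy there the conditions in (A1).
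Moreover, for some $\kappa>0$,
\[
 \gamma\gamma^\T\ge\kappa I_k,\qquad b_0(t,u)-b_0(t,0)\in\cR:=\operatorname{Im}(G,AG,\dots,A^{d-1}G).
\]
\end{enumerate}

\begin{ex}\label{ex:N}
If $\sigma\sigma^\T$ is uniformly elliptic for $t\le t_0$, then (N) holds with $G=I_d$, $A=0$, $b_0=0$, $\beta=b$, and $\gamma(t,x,u)=\sigma(t\wedge t_0,x,u)$.
If $X_0=x_0$, $U$ is compact, and $\sigma$ is continuous, it suffices that $\sigma(0,x_0,u)$ has rank $d$ for each $u\in U$.
In that case, replace $x$ in $\gamma$ by its projection onto a small closed ball around $x_0$.
Condition (N) also covers the degenerate Langevin system
\[
 dX^1_t=X^2_t\,dt,\qquad dX^2_t=\beta(t,X_t,u_t)\,dt+\gamma(t,X_t,u_t)\,dB_t,\qquad\gamma\gamma^\T\ge\kappa I.
\]
\end{ex}

We shall assume one of the following:
\begin{enumerate}
\item[(C1)] $c_0\le Kw$, and for each $(t,u)$ the functions $f(t,\cdot,u)$ and $g$, for $(f,g)\in\cD_0\cup\{c_0\}$, are equicontinuous at every point of $\R^d$.
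\item[(C2)] The law of $X_0$ has no atoms, and $\{h/w:h\in\cD_0\}$ is a universal Glivenko--Cantelli class.
\item[(C3)] $c_0\le Kw$, and (N) holds.
\end{enumerate}
A class is universal Glivenko--Cantelli if it obeys the uniform strong law of large numbers under every probability measure.
We use this property through van Handel's theorem \cite[Theorem 1.3]{van}.
For a countable, uniformly bounded Borel class on a Polish space, it is equivalent to the following:
for every probability measure $\nu$ and every $\eta>0$, the class is covered by finitely many brackets $\{h:l\le h\le r\}$ with $l,r$ Borel and $\ip{r-l}{\nu}\le\eta$.

The two results of this section are as follows.

\begin{thm}\label{thm:tv}
Suppose that $(A1)$ and $(N)$ hold. Then for every $\pi\in\Pi$ there are $u_n\in\cU$ such that $\ip{w}{|P^{u_n}-P^\pi|}\to0$.
\end{thm}

\begin{prop}\label{prop:pure}
Suppose that $(A1)$, $(D1)$, and one of $(C1)$--$(C3)$ hold. Then for every $\pi\in\Pi$ with $\ip{c_0}{P^\pi}<\infty$ there are $u_n\in\cU$ such that
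\[
 \sup_{h\in\cD_0\cup\{c_0\}}|\ip{h}{P^{u_n}-P^\pi}|\to0.
\]
\end{prop}

\subsection*{Randomized controls}

We first record a transfer principle.
Suppose that $(X_0',B')$, on some probability space, has the law of $(X_0,B)$.
Let $u'$ be a $U$-valued process with $\|u'\|_p<\infty$, progressively measurable for the augmented filtration of $(X_0',B')$.
Then $u'$ is a.e.\ equal to a nonanticipative Borel functional of $(X_0',B')$.
Evaluating this functional at $(X_0,B)$ gives $u\in\cU$, and $P^u=P^{u'}$ by strong uniqueness.
We may therefore construct strong controls on any convenient space.

Enlarge the probability space by a uniform variable $\zeta$ on $[0,1]$, independent of $(X_0,B)$.
Let $\{\cG_t\}$ be the augmented filtration of $(\zeta,X_0,B)$.
A \emph{randomized control} is a $U$-valued $\{\cG_t\}$-progressive process $v$ with $\|v\|_p<\infty$.

For every $\pi\in\Pi$ there is a randomized control $v$ with $P^v=P^\pi$.
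To see this, take a Borel map $z\mapsto u^z\in\cU$ with law $\pi$ under Lebesgue measure on $[0,1]$.
Approximate it, pointwise and in $p$-th mean, by finitely valued Borel maps $z\mapsto u^z_n\in\cU$.
The randomized controls $v_n=u_n^\zeta$ satisfy $P^{v_n}=\int_0^1P^{u_n^z}dz$ and converge in $\|\cdot\|_p$ to some $v$.
Testing with bounded continuous functions and using \eqref{eq:est}, we get $P^v=P^\pi$.

Now let $0<\delta<T$.
Any two standard Borel spaces with atomless probability measures are isomorphic \cite[Theorem 17.41]{kec}.
So there is a Borel bijection that maps $(\zeta,B|_{[0,\delta]})$ to a Brownian path $B^\delta$ on $[0,\delta]$.
Extend it by
\[
 B^\delta_t=B^\delta_\delta+B_t-B_\delta,\qquad t\ge\delta.
\]
Then $B^\delta$ is a Brownian motion independent of $X_0$, and the augmented filtration of $(X_0,B^\delta)$ equals $\cG_t$ for $t\ge\delta$.
Hence $u^\delta=v1_{(\delta,T]}$ is a strong control for $(X_0,B^\delta)$.
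Let $X^\delta$ be its state, driven by $B^\delta$, and let $Y$ be the state of $v$, driven by $B$.
Both $\sup_{t\le\delta}|X^\delta_t-X_0|$ and $\sup_{t\le\delta}|Y_t-X_0|$ tend to $0$ in $L^p$ as $\delta\searrow0$.
After time $\delta$ the two states solve the same equation. Therefore
\begin{equation}\label{eq:delta}
 \lim_{\delta\searrow0}\E\sup_{t\le T}|X^\delta_t-Y_t|^p=0.
\end{equation}

\subsection*{Exact coupling}

For Borel costs \eqref{eq:delta} is not enough, and the two states must actually meet.
A general adapted shift of the noise may lose information, as in Tsirelson's example \cite{tsi}, and then $u^\delta$ need not remain strong.
We avoid this with a shift that is piecewise constant on an infinite grid.

\begin{lem}\label{lem:couple}
Suppose that $(N)$ holds with $t_0=T$ and $O=\R^d$.
Let $v$ be a randomized control with state $Y$, and let $\tau\in(0,T]$ and $\eta>0$.
Then there are deterministic times $0<\delta=s_0<s_1<\cdots\nearrow\tau$ and an $\R^m$-valued process $\theta$ with the following properties.
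\begin{enumerate}
\item[\rm(a)] On each $(s_i,s_{i+1}]$ the process $\theta$ is constant in time and $\cG_{s_i}$-measurable. It vanishes outside $(\delta,\tau)$, and $\int_0^T|\theta_t|^2dt\le\eta$.
\item[\rm(b)] The solution on $[\delta,T]$ of
\begin{equation}\label{eq:shift}
 dX_t=b(t,X_t,v_t)\,dt+\sigma(t,X_t,v_t)(dB_t+\theta_t\,dt)
\end{equation}
with $X_\delta=X^\delta_\delta$ satisfies $\PP(X_\tau=Y_\tau)\ge1-2\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Set $X=X^\delta$ on $[0,\delta]$.
We have $A\cR\subset\cR$ and $\operatorname{Im}G\subset\cR$.
So the images of $X$ and $Y$ in $\R^d/\cR$ solve the same linear ordinary differential equation with the same initial value.
Thus $X_t-Y_t\in\cR$ for all $t$, whatever $\theta$ is.
If $\cR=\{0\}$, take $\theta=0$.
Otherwise, in Step (i) we regard $A$ as an operator on $\cR$ and $G$ as a map into $\cR$.

Step (i). For $\omega>2|A|$ define on $\cR$
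\[
 \Sigma_\omega=\int_0^\infty e^{-t(A+\omega I)}GG^\T e^{-t(A+\omega I)^\T}dt,\qquad M_\omega=\Sigma_\omega^{-1}.
\]
The operator $\Sigma_\omega$ is positive definite by the definition of $\cR$, and $\Sigma_\omega\le\omega^{-1}|G|^2I$.
It is the unique solution of the linear equation
\[
 (A+\omega I)\Sigma_\omega+\Sigma_\omega(A+\omega I)^\T=GG^\T.
\]
By Cramer's rule the entries of $M=M_\omega$ are rational in $\omega$, so they grow at most polynomially as $\omega\to\infty$.
The last equation and the bound on $\Sigma_\omega$ also give
\begin{equation}\label{eq:gram}
\begin{gathered}
 MA+A^\T M=-2\omega M+MGG^\T M,\\
 \tr(G^\T MG)=2\tr(A+\omega I)\le3d\omega,\qquad \omega|z|^2\le|G|^2z^\T Mz.
\end{gathered}
\end{equation}

Let $s<s'\le T$ and $r>0$, and let $\xi$ be an $\cR$-valued $\cG_s$-measurable variable with $|\xi|\le r$.
Write $\Delta\gamma_t(z)=\gamma(t,Y_t+z,v_t)-\gamma(t,Y_t,v_t)$, and define $\Delta\beta_t(z)$ likewise.
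Let $Z$ solve the Lipschitz equation
\[
 dZ_t=(A-GG^\T M)Z_t\,dt+G\Delta\gamma_t(Z_t)\,dB_t,\qquad Z_s=\xi,
\]
in $\cR$. Then $X^*=Y+Z$ solves \eqref{eq:shift} on $[s,s']$ with the shift
\[
 \theta^*_t=-\big[\gamma^\T(\gamma\gamma^\T)^{-1}\big](t,X^*_t,v_t)\,\big(\Delta\beta_t(Z_t)+G^\T MZ_t\big),
\]
and $|\theta^*_t|\le\kappa^{-1/2}(C_0+|G||M|)|Z_t|$.
By It\^o's formula and \eqref{eq:gram}, the drift of $Z^\T MZ$ is at most
\[
 -2\omega Z^\T MZ-|G^\T MZ|^2+3d\omega C_0^2|Z|^2\le(-2\omega+3dC_0^2|G|^2)\,Z^\T MZ.
\]
For large $\omega$ we obtain $\E[Z_t^\T MZ_t]\le|M|r^2e^{-\omega(t-s)}$.
Consequently there are $N\in\mathbb N$ and $\omega_*\ge1$, depending only on $A,G,C_0,\kappa$, such that for $\omega\ge\omega_*$,
\begin{equation}\label{eq:decay}
 \E|Z_{s'}|^2\le\omega^Nr^2e^{-\omega(s'-s)},\qquad\E\int_s^{s'}|\theta^*_t|^2dt\le\omega^Nr^2.
\end{equation}

Step (ii). Choose bounded simple adapted processes $\theta^n$ on $(s,s']$, with finite deterministic grids, such that $\E\int_s^{s'}|\theta^n-\theta^*|^2dt\to0$.
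Let $X^n$ solve \eqref{eq:shift} with the shift $\theta^n$ and $X^n_s=Y_s+\xi$.
We claim that $X^n_{s'}\to X^*_{s'}$ in probability.
For $R,\varepsilon>0$, let $\varsigma_n$ be the first time $t$, capped at $s'$, at which
\[
 \int_s^t|\theta^n_l|^2dl\ge R\quad\text{or}\quad\int_s^t|\sigma(l,X^*_l,v_l)|\,|\theta^n_l-\theta^*_l|\,dl\ge\varepsilon.
\]
Suppressing $(t,v_t)$, write
\[
 \sigma(X^n)\theta^n-\sigma(X^*)\theta^*=(\sigma(X^n)-\sigma(X^*))\theta^n+\sigma(X^*)(\theta^n-\theta^*).
\]
The inequalities of Cauchy--Schwarz, Doob, and Gronwall give $\E\sup_{s\le t\le\varsigma_n}|X^n_t-X^*_t|^2\le C_R\varepsilon^2$.
Moreover, $\limsup_n\PP(\varsigma_n<s')\le\omega^Nr^2/R$, since the second integral above tends to $0$ in $L^1$.
Letting $n\to\infty$, $\varepsilon\to0$, and $R\to\infty$ in this order proves the claim.

Let $r',\eta'>0$. By the claim, \eqref{eq:decay}, and Markov's inequality, for $n$ large we have
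\begin{equation}\label{eq:one}
 \PP\left(|X^n_{s'}-Y_{s'}|>r'\ \text{ or }\int_s^{s'}|\theta^n_t|^2dt>\eta'\right)
 \le2\omega^Nr^2\left(\frac{e^{-\omega(s'-s)}}{(r')^2}+\frac1{\eta'}\right).
\end{equation}

Step (iii). For $j\ge0$ put
\[
 \eta_j=2^{-j-1}\eta,\qquad\omega_j=4^j\omega_0,\qquad r_j^2=\frac{\eta_j^2}{4\omega_j^N}.
\]
Here $\omega_0\ge\omega_*$ is chosen so large that
\[
 2\cdot4^{N+1}\omega_j^N\exp(-2^{j-2}\omega_0\tau)\le\eta_j/2,\qquad j\ge0.
\]
This is possible because $\omega_j^N/\eta_j\le2(2^j\omega_0)^{2N+1}/\eta$.
Next, by \eqref{eq:delta}, choose $\delta\le\tau/2$ with $\PP(|X^\delta_\delta-Y_\delta|>r_0)\le\eta$.
Put $\tau_j=\tau-2^{-j}(\tau-\delta)$, so that $\tau_0=\delta$ and $\tau_{j+1}-\tau_j\ge2^{-j-2}\tau$.

Suppose that $\theta$ and $X$ are defined up to $\tau_j$.
Define $\theta$ on $(\tau_j,\tau_{j+1}]$ by Step (ii), with
\[
 \xi=(X_{\tau_j}-Y_{\tau_j})1_{\{|X_{\tau_j}-Y_{\tau_j}|\le r_j\}},\qquad(\omega,r,r',\eta')=(\omega_j,r_j,r_{j+1},\eta_j),
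\]
and continue $X$ by \eqref{eq:shift}.
The right-hand side of \eqref{eq:one} is then at most $\eta_j$.
On $\{|X_{\tau_j}-Y_{\tau_j}|\le r_j\}$, the process $X$ coincides with the solution used in Step (ii).
Hence, on an event $\Omega_0$ of probability at least $1-2\eta$,
\[
 |X_{\tau_j}-Y_{\tau_j}|\le r_j\quad\text{and}\quad\int_{\tau_j}^{\tau_{j+1}}|\theta_t|^2dt\le\eta_j\qquad\text{for all }j.
\]

The finite grids combine into a sequence $s_i\nearrow\tau$.
Set $\theta$ to zero after the first $s_i$ for which $\int_\delta^{s_{i+1}}|\theta_t|^2dt>\eta$.
This condition is $\cG_{s_i}$-measurable, so (a) holds.
Nothing changes on $\Omega_0$.
By (a) and Girsanov's theorem, \eqref{eq:shift} now has a unique continuous solution on all of $[\delta,T]$.
Since $r_j\to0$, it satisfies $X_\tau=Y_\tau$ a.s.\ on $\Omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:tv}}]
For $\nu_n,\nu\in\mathcal M$, splitting $\cX$ at $\{w>L\}$ shows that $\ip{w}{|\nu_n-\nu|}\to0$ provided
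\begin{equation}\label{eq:ui}
 \|\nu_n-\nu\|\to0,\qquad\lim_{L\to\infty}\limsup_{n\to\infty}\ip{w1_{\{w>L\}}}{\nu_n}=0.
\end{equation}

Step (i). Let $v$ be a randomized control with $P^v=P^\pi$.
Let $v^R$ equal $v$ until $\int_0^t|v_s|^pds$ reaches $R$, and $0$ afterwards.
The two controls and their states agree on $\{\int_0^T|v_t|^pdt<R\}$, and $\|v^R-v\|_p\to0$ as $R\to\infty$.
By \eqref{eq:est}, condition \eqref{eq:ui} holds for $P^{v^R}$ and $P^v$.
It therefore suffices to approximate $P^v$ when $\int_0^T|v_t|^pdt\le R$ a.s. Let $Y$ be the state of such a $v$.

Step (ii). A tilde will refer to the system whose coefficients are given by \eqref{eq:N} everywhere.
Apply Lemma~\ref{lem:couple} to that system with $\tau=\eta=1/n\le t_0$, obtaining $\delta$ and $\theta$. Define
\[
 \frac{d\Q_n}{d\PP}=\exp\left(-\int_0^T\theta_t^\T dB_t-\frac12\int_0^T|\theta_t|^2dt\right),\qquad W^n_t=B^\delta_t+\int_0^t\theta_s\,ds.
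\]
The density has second moment at most $e^{1/n}$, so $\|\Q_n-\PP\|\to0$.
Note that $\int\theta^\T dB=\int\theta^\T dB^\delta$.
By Girsanov's theorem in the filtration of $(X_0,B^\delta)$, the pair $(X_0,W^n)$ has under $\Q_n$ the law of $(X_0,B)$.

The pairs $(X_0,W^n)$ and $(X_0,B^\delta)$ generate the same augmented filtration.
Indeed, they coincide up to $s_0$.
If the filtrations agree up to $s_i$, then the value of $\theta$ on $(s_i,s_{i+1}]$ is known at $s_i$ in both, so they agree up to $s_{i+1}$.
By induction and path continuity they agree up to $\tau$, and after $\tau$ the increments coincide.

Thus $u^\delta=v1_{(\delta,T]}$ is a strong control for $(X_0,W^n)$ under $\Q_n$.
Let $X^n$ and $\tilde X^n$ be its states, driven by $W^n$, in the original and the modified system.
By the transfer principle there is $u_n\in\cU$ such that $P^{u_n}$ is the measure induced by $(X^n,u^\delta)$ under $\Q_n$.
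On $[\delta,T]$, the process $\tilde X^n$ is the solution in Lemma~\ref{lem:couple}(b). Hence $\PP(\tilde X^n_\tau=\tilde Y_\tau)\to1$.

Step (iii). We have
\[
 \E^{\Q_n}\int_0^\tau|v_t|^pdt\le\E\int_0^{1/n}|v_t|^pdt+R\|\Q_n-\PP\|\to0,
\]
whence $\E^{\Q_n}\sup_{t\le\tau}|\tilde X^n_t-X_0|^p\to0$.
So, with probability tending to one, $\tilde X^n$ and $\tilde Y$ stay in $O$ on $[0,\tau]$.
In that case they equal $X^n$ and $Y$ there, by local uniqueness.
It follows that $\PP(X^n_\tau=Y_\tau)\to1$.
On the event $\{X^n_\tau=Y_\tau\}$ we have $X^n=Y$ on $[\tau,T]$, because both solve the same equation. Therefore
\[
 \|P^{u_n}-P^v\|\le(T+1)\|\Q_n-\PP\|+2\tau+2(T+1)\PP(X^n_\tau\ne Y_\tau)\to0.
\]

It remains to check the second condition in \eqref{eq:ui}. For the control,
\[
 \E^{\Q_n}\int_0^T|u^\delta_t|^p1_{\{|u^\delta_t|^p>L\}}dt\le\E\int_0^T|v_t|^p1_{\{|v_t|^p>L\}}dt+R\|\Q_n-\PP\|.
\]
For the state, put $\Xi_n=\sup_{t\le T}|X^n_t|^p$ and $\chi=1+|X_0|^p$.
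Since $\int_0^T|u^\delta_t|^2dt\le T+R$, the Burkholder and Gronwall inequalities give $\E^{\Q_n}[\Xi_n^2\,|\,X_0]\le C\chi^2$, with $C\ge1$ independent of $n$. Hence
\[
 \sup_n\E^{\Q_n}\big[\Xi_n1_{\{\Xi_n>L\}}\big]\le C\,\E\big[\chi\wedge(\chi^2/L)\big]\to0,\qquad L\to\infty.
\]
These two bounds give \eqref{eq:ui}, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~{\rm\ref{prop:pure}}]
Under (C3), all the functions concerned are dominated by a fixed multiple of $w$, and Theorem~\ref{thm:tv} applies.

Assume (C1), and take $v$ with $P^v=P^\pi$.
By \eqref{eq:delta}, there are $\delta_n\searrow0$ such that $\sum_n\sup_t|X^{\delta_n}_t-Y_t|\in L^p$.
Moreover, $|u^{\delta_n}_t|\le|v_t|$, and for each $t>0$ we have $u^{\delta_n}_t=v_t$ for large $n$.
Equicontinuity and dominated convergence give
\[
 \E\left[\int_0^T\sup\big|f(t,X^{\delta_n}_t,u^{\delta_n}_t)-f(t,Y_t,v_t)\big|\,dt+\sup\big|g(X^{\delta_n}_T)-g(Y_T)\big|\right]\to0,
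\]
where the suprema run over the countable set $\cD_0\cup\{c_0\}$. The transfer principle yields the required $u_n$.

Assume (C2), and let $\eta>0$.
Apply van Handel's theorem to the normalization of the measure $wP^\pi$.
It covers $\cD_0$ by finitely many brackets $[l_i,r_i]$ with $\ip{r_i-l_i}{P^\pi}\le\eta$.
By truncation we may take $|l_i|,|r_i|\le Kw$.
Let $\phi$ be the vector of functions consisting of $c_0$ and all the $l_i,r_i$.
By the law of large numbers under $\pi$, there are $u^1,\dots,u^N\in\cU$ with finite baseline cost such that
\[
 \left|\frac1N\sum_{k=1}^N\ip{\phi}{P^{u^k}}-\ip{\phi}{P^\pi}\right|\le\eta.
\]
Put $\xi_k=\int_0^T\phi(t,X^{u^k}_t,u^k_t)\,dt+\phi(X^{u^k}_T)$.
The vector measure $\Gamma\mapsto(\E[\xi_k1_\Gamma(X_0)])_{k\le N}$ on $\R^d$ is atomless.
By Lyapunov's convexity theorem, there is a Borel partition $\Gamma_1,\dots,\Gamma_N$ of $\R^d$ in which each set carries the fraction $1/N$ of this measure.
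The control $u=\sum_k1_{\Gamma_k}(X_0)u^k$ belongs to $\cU$, and $X^u=X^{u^k}$ on $\{X_0\in\Gamma_k\}$.
Hence $|\ip{\phi}{P^u-P^\pi}|\le\eta$.
For $h\in[l_i,r_i]$ we get
\[
 \ip{h}{P^u-P^\pi}\le\ip{r_i}{P^u}-\ip{l_i}{P^\pi}\le2\eta,
\]
and likewise $\ip{h}{P^u-P^\pi}\ge-2\eta$. As $\eta$ is arbitrary, the proof is complete.
\end{proof}

\section{Duality with stochastic optimal transport}\label{sec:4}

Write $S(r+)=\lim_{\varepsilon\searrow0}S(r+\varepsilon)$. The discrepancy between the data and the model is
\[
 r_*=\inf\{\rho(P^u,\mu):u\in\cU,\ J(u;c_0)<\infty\}\in[0,\infty).
\]
We can now state the main result.

\begin{thm}\label{thm:main}
Suppose that $(A1)$, $(D1)$, $(D2)$, and one of $(C1)$--$(C3)$ hold.
\begin{enumerate}
\item[\rm(a)] For every $\lambda>0$, the value $V_\lambda$ is finite and attained, and
\[
 V_\lambda=\ip{c_0}{\mu}-\inf_{u\in\cU}\big\{J(u;c_0)+\lambda\rho(P^u,\mu)\big\}.
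\]
\item[\rm(b)] The following identities hold in $[-\infty,\infty)$:
\[
 V^*=\ip{c_0}{\mu}-S(0+),\qquad\lim_{\lambda\to\infty}(V_\lambda+\lambda r_*)=\ip{c_0}{\mu}-S(r_*+).
\]
In particular, \eqref{eq:dual} holds, and $V^*$ is finite if and only if $S(0+)<\infty$.
\item[\rm(c)] If $V^*$ is finite, then \eqref{eq:inv} has a minimizer if and only if
\[
 \sup_{\varepsilon>0}\frac{S(0+)-S(\varepsilon)}{\varepsilon}<\infty.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Step (i). Put $\Phi(\lambda)=\inf_{u\in\cU}\{J(u;c_0)+\lambda\rho(P^u,\mu)\}$.
Dirac measures belong to $\Pi$, so $\Phi(\lambda)$ is at least the infimum in Proposition~\ref{prop:mixed}.
Conversely, let $\pi\in\Pi$ satisfy $\ip{c_0}{P^\pi}<\infty$.
By Proposition~\ref{prop:pure} and the last part of (D1), there are $u_n\in\cU$ with
$J(u_n;c_0)\to\ip{c_0}{P^\pi}$ and $\rho(P^{u_n},\mu)\to\rho(P^\pi,\mu)$.
The two infima therefore agree, which proves (a).

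Step (ii). Let $0\le r\le r_*$.
Every control with finite baseline cost has $\rho(P^u,\mu)\ge r$, so $\Phi(\lambda)-\lambda r$ is nondecreasing in $\lambda$.
For $\varepsilon>0$, distinguishing whether or not $\rho(P^u,\mu)\le r+\varepsilon$, we find
\[
 \min\{S(r+\varepsilon),\,J^*(c_0)+\lambda\varepsilon\}\le\Phi(\lambda)-\lambda r\le S(r+\varepsilon)+\lambda\varepsilon.
\]
On the right, let $\varepsilon\searrow0$. On the left, let $\lambda\to\infty$ and then $\varepsilon\searrow0$.
Since $J^*(c_0)>-\infty$, this gives $\Phi(\lambda)-\lambda r\nearrow S(r+)$.
The choices $r=0$ and $r=r_*$ prove (b).

Step (iii). Each $V_\lambda$ is attained.
Thus \eqref{eq:inv} has a minimizer exactly when $V_\lambda=V^*$ for some $\lambda$, that is, when $\Phi(\lambda)\ge S(0+)$ for some $\lambda$.
Since $\Phi(\lambda)=\inf_{\varepsilon>0}\{S(\varepsilon)+\lambda\varepsilon\}$, we obtain (c).
\end{proof}

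\begin{rem}
The compact classes of \cite{nak1} are equicontinuous.
They also admit finite bracketings, obtained from a finite net on a compact set of nearly full measure.
Hence, when $\ip{c_0}{\mu}$ is finite, Theorem~\ref{thm:main} gives the conclusion of \cite[Theorem 3.2]{nak1} if $f_0$ has at most quadratic growth or if $X_0$ is atomless.
No optimal controls are needed.
Part (a) supplies the penalized formulation proposed in the conclusion of \cite{nak1}.
When $r_*>0$ we have $V^*=-\infty$, and the second identity in (b) describes the divergence.
Part (c) is the familiar exact penalty criterion; a linear rate under dual attainment also appears in \cite{nak2}.
\end{rem}

Taking $c_0=0$, $\lambda=1$, and the class of Example~\ref{ex:classes}(b) with $F=1$, we see that the most negative gap measures the distance from the data to the model.

\begin{cor}
Suppose that $(A1)$ and $(N)$ hold. For any data $\mu$ and any Borel map $o$ from $\cX$ to a Polish space,
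\[
 \inf_{u\in\cU}\|o_*P^u-o_*\mu\|=-\min\{V(\varphi\circ o):\varphi\text{ Borel},\ |\varphi|\le1\}.
\]
In particular, $V(c)\ge0$ for all bounded Borel $c$ if and only if $\mu$ is a total variation limit of measures $P^u$ with $u\in\cU$.
\end{cor}

\subsection*{Linear systems}

Let $U\ni0$ be compact, and consider
\begin{equation}\label{eq:lin}
 dX^u_t=(AX^u_t+Hu_t)\,dt+G\,dB_t,\qquad X_0=x_0\in\R^d.
\end{equation}
For these systems we can say exactly when the duality holds for all costs.

\begin{cor}\label{cor:lin}
For the system \eqref{eq:lin}, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $HU\subset\cR=\operatorname{Im}(G,AG,\dots,A^{d-1}G)$.
\item[\rm(b)] The identity \eqref{eq:dual} holds for all $\mu$ and $\cD$ satisfying $(D1)$, $(D2)$, and $c_0\le Kw$.
\item[\rm(c)] The identity \eqref{eq:dual} holds whenever $\mu=P^u$ for some $u\in\cU$, $c_0=(f_0,0)$ is bounded and Borel, and $\tD=\{(0,ag_1):|a|\le1\}$ for a bounded Lipschitz function $g_1$.
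\end{enumerate}
\end{cor}

\begin{proof}
Under (a), condition (N) holds with $b_0=Hu$, $\beta=0$, and $\gamma=I_m$, so Theorem~\ref{thm:main} gives (b).
By Example~\ref{ex:classes}(a), (b) implies (c).

Suppose that (a) fails. Choose $q\perp\cR$ with $q^\T H\bar u>0$ for some $\bar u\in U$, and put $q_t=e^{-tA^\T}q$.
Then $q_t^\T G=0$, whence
\[
 I^u_t:=q_t^\T X^u_t-q^\T x_0=\int_0^tq_s^\T Hu_s\,ds.
\]
Let $a^+_t$ and $a^-_t$ be the maximum and the minimum of $q_t^\T Hu$ over $u\in U$, and put $I^\pm_t=\int_0^ta^\pm_s\,ds$.
The functions $a^\pm$ are continuous and $a^+_0>0\ge a^-_0$, so $I^-_t<I^+_t$ for $t>0$. Set
\[
 \ell=\tfrac12(I^+_T-I^-_T),\qquad L=\max_{t\le T}(a^+_t-a^-_t).
\]
Let $f_0$ be the indicator of $\{I^-_t<q_t^\T x-q^\T x_0<I^+_t\}$.
Let $g_1(x)$ be the truncation to $[-\ell,\ell]$ of $q_T^\T x-q^\T x_0-\frac12(I^+_T+I^-_T)$.

By measurable selection, there are deterministic controls $u^\pm$ with $I^{u^\pm}=I^\pm$.
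They have zero baseline cost, and $g_1(X_T^{u^\pm})=\pm\ell$.
Switching from $u^+$ to $u^-$ at a suitable time gives a control $u^0$ with $g_1(X^{u^0}_T)=0$.
Take $\mu=P^{u^0}$. Then $\rho(P^u,\mu)=|\E g_1(X^u_T)|$ and $J^*(f_0,ag_1)=-|a|\ell$.
Hence $V^*=\ip{c_0}{\mu}$.

Now let $u\in\cU$. The processes $|I^u-I^\pm|$ are continuous and nondecreasing, so their zero sets are intervals $[0,\varsigma^\pm]$. We have
\[
 J(u;c_0)=\E[T-\max(\varsigma^+,\varsigma^-)].
\]
The events $\{\varsigma^+>0\}$ and $\{\varsigma^->0\}$ are disjoint and belong to $\mathcal F_{0+}$.
By Blumenthal's law one of them is null. If $\varsigma^-=0$ a.s., then
\[
 L\,J(u;c_0)=L\,\E[T-\varsigma^+]\ge\E[I^+_T-I^u_T]=\ell-\E g_1(X^u_T)\ge\ell-\rho(P^u,\mu).
\]
The other case is symmetric. Thus $S(0+)\ge\ell/L>0$, so \eqref{eq:dual} fails, and with it (c).
\end{proof}

The data in this proof satisfy the hypotheses of \cite[Theorem 3.5]{nak2}.
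That theorem therefore does not carry over to strong controls.

\subsection*{Counterexamples}

In the following examples $T=1$, and $P^a$ refers to the constant control $u\equiv a$.

\begin{ex}\label{ex:false}
Here all the hypotheses of \cite[Theorem 3.2]{nak1} hold and \eqref{eq:dual} fails.
Let $U=[-1,1]$ and $X^u_t=(B_t,I_t)$, where $I_t=\int_0^tu_s\,ds$. Take $\mu=P^0$,
\[
 f_0(t,x,u)=e^{x_1^4}\,x_2^2\,(x_2^2-t^2)^2,\qquad g_0(x)=(1-x_2^2)^+,\qquad g_1(x)=(x_2\wedge1)\vee(-1),
\]
and $\tD=\{(0,ag_1):|a|\le1\}$.

Suppose that $J(u;c_0)<\infty$, and fix $s\in(0,1)$.
On the event $\{I_s\notin\{-s,0,s\}\}$, the bound $|u|\le1$ gives an $\mathcal F_s$-measurable $\varepsilon\in(0,1-s)$ such that $I_t^2(I_t^2-t^2)^2\ge\varepsilon$ on $[s,s+\varepsilon]$.
Since $\E[e^{B_t^4}\,|\,\mathcal F_s]=\infty$ for $t>s$, this event is null.
By continuity, $I_s/s$ is a.s.\ constant on $(0,1]$ with value in $\{-1,0,1\}$.
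By Blumenthal's law the value is deterministic.

So the only controls of finite cost are the constants $0$ and $\pm1$.
Under $c=(f_0,g_0+ag_1)$, $a\in\R$, their costs are $1$ and $\pm a$.
Hence $J^*(c)=-|a|$ is attained, $V(c)=1+|a|$, and $V^*=1$.
On the other hand, $\rho(P^{\pm1},\mu)=1$, so $S(\varepsilon)=1$ for $0\le\varepsilon<1$.
The right-hand side of \eqref{eq:dual} is therefore $0$.

In particular, the growth bound in (C1) cannot be omitted.
The growth condition (A3) in Section 2 of \cite{nak1} is not among the hypotheses of Theorem 3.2 there.
Being uniform over $\cD$, it would force $\tD=\{0\}$.
\end{ex}

\begin{ex}
The Glivenko--Cantelli property cannot be omitted from (C2).
Let $U=[-1,1]$ and $X^u_t=(\xi,\int_0^tu_s\,ds)$, with $\xi$ uniform on $[0,1]$.
Take $c_0=0$, $\mu=\frac12(P^1+P^{-1})$, and $\tD=\{(0,g):g\text{ Borel},\ |g|\le1\}$.
Then $V\ge0$ and $V^*=0$.
For $u\in\cU$, the event that $u=1$ a.e.\ on some initial interval lies in $\mathcal F_{0+}$.
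So it is a.s.\ equal to $\{\xi\in\Gamma\}$ for a Borel set $\Gamma$.
Then $X^u_1$ a.s.\ avoids $(\Gamma^c\times\{1\})\cup(\Gamma\times\{-1\})$, a set of $\tilde\mu_1$-measure $1/2$.
Thus $\rho(P^u,\mu)\ge1/2$ for every $u$, and $S(0+)=\infty$.
\end{ex}

\begin{ex}
Condition (D2) cannot be omitted, even under (C3).
Let $X^u=B$, $U=[0,1]$, $\mu=P^0$, and $c_0=(1_{\{0\}}(u),0)$.
Let $\tD$ consist of the pairs $(f(u),0)$ with $f$ continuous and $|f|\le1$.
Then $\rho(P^u,\mu)=2(1-J(u;c_0))$, so $S(0+)=1=\ip{c_0}{\mu}$.
However, constant controls $a\searrow0$ show that $V\ge1$ on $\cD$.
\end{ex}

\subsection*{Weak formulation}

We finish with the setting of \cite{nak2}.
There $b$ and $\sigma$ are nonanticipative Borel functionals, Lipschitz in the state path and the control, and bounded at the origin.
The initial law is fixed and has a second moment. Let
\[
 \mathcal Z=C([0,T];\R^d)\times L^2([0,T];U),\qquad w(x,u)=1+\|x\|_\infty^2+\|u\|_{L^2}^2.
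\]
Let $\mathcal Q$ be the set of laws on $\mathcal Z$ of $(X,u)$, where $u$ is a square integrable progressive control on an arbitrary stochastic basis.
Costs are Borel functions on $\mathcal Z$, and $\mu$ is a probability measure on $\mathcal Z$.

\begin{prop}\label{prop:weak}
Replace $\cX$ by $\mathcal Z$ and $\{P^u:u\in\cU\}$ by $\mathcal Q$ throughout.
Then $(D1)$ and $(D2)$ imply all the conclusions of Theorem~{\rm\ref{thm:main}}.
\end{prop}

\begin{proof}
We use the equivalence between weak solutions and martingale problems (see \cite[Theorem 3.4.2 and Section 5.4]{kar-shr}).
A law $P$ belongs to $\mathcal Q$ if and only if $\ip{w}{P}<\infty$, the initial law is the prescribed one, and
\[
 \varphi(X_t)-\int_0^t\Big(b(s,X,u_s)^\T\nabla\varphi(X_s)+\tfrac12\tr\big[\sigma\sigma^\T(s,X,u_s)\nabla^2\varphi(X_s)\big]\Big)ds
\]
is a martingale in the filtration of $(X,\int_0^\cdot u_s\,ds)$ for every $\varphi\in C_c^\infty(\R^d)$.
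The last two requirements amount to countably many equations $\ip{\phi_k}{P}=0$, with $\phi_k$ Borel and $\phi_k/w$ bounded.
Hence $\mathcal Q$ is Borel.
It also contains $\int P\,\pi(dP)$ for every probability measure $\pi$ on $\mathcal Q$ with $\int\ip{w}{P}\,\pi(dP)<\infty$.
The proof of Proposition~\ref{prop:mixed}, with $\cS=\{P\in\mathcal Q:\ip{c_0}{P}<\infty\}$, now gives (a).
Steps (ii) and (iii) in the proof of Theorem~\ref{thm:main} give (b) and (c).
\end{proof}

By the argument of Example~\ref{ex:classes}(a), this contains the duality of \cite[Theorem 3.5]{nak2}.
By that of Example~\ref{ex:classes}(b), it also covers total variation constraints on any Borel statistic of the path.

\section*{Conclusion}

For strong controls, the duality \eqref{eq:dual} depends on whether a coin toss at time zero can be imitated.
We have shown that equicontinuity, an atomless initial law, or initial noise makes this possible, in the precise forms (C1)--(C3).
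Under (A1), (D1), and (D2), each of them yields the duality and its penalized version (Theorem~\ref{thm:main}).
For the linear systems \eqref{eq:lin}, the Kalman-type condition is necessary and sufficient (Corollary~\ref{cor:lin}).

We have not obtained a necessary and sufficient condition for general nonlinear degenerate systems.
Nor do we claim that $S(0+)=S(0)$, which is a separate question about the constrained forward problem.

\end{document}
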